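# Strong Differential Privacy Makes Price Competition Nearly Efficient in Data Marketplaces with Linear Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a marketplace for differentially private federated learning, a model requester buys privacy budgets from data owners who may set their own prices. Their data can be strongly complementary, and price competition among complements can waste almost all welfare. We prove that strong privacy prevents this. We study one requester, with a commonly known objective, who combines Gaussian releases using optimal linear weights. The data may be arbitrarily correlated. Owners have independent private convex costs and choose tariffs from any family that contains linear prices with quantity caps. Let λ be the largest signal-to-noise ratio that the privacy limits allow in a single release. Under owner-level ρ-zCDP in dimension d, we have λ ≤ ρ/(2d).

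If all owners set prices, then as λ → 0 every mixed Bayes–Nash equilibrium has expected error plus privacy cost within a factor 1 + O(λ^{1/3}) of the first best. The bound does not depend on the number of owners or their market shares. If costs grow at least quadratically, every equilibrium also retains a 1 − O(λ^{1/3}) fraction of optimal welfare, and this exponent is tight. When price-taking owners with known quadratic costs are added, the limiting welfare guarantee is exactly 3/4. For every λ, no-regret pricing keeps error plus payments within a factor 32(1+λ)⁴ of the first-best loss, up to the owners' regret.

**CCS Concepts:** • Security and privacy → Economics of security and privacy; • Theory of computation → Quality of equilibria.

**Additional Key Words and Phrases:** Data marketplace, federated learning, differential privacy, price competition, price of anarchy

## 1 Introduction

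### 1.1 Background

In differentially private federated learning (DPFL), each data owner sends a noisy statistic, usually a gradient, to a model requester. A larger privacy budget means less noise for the requester and a higher privacy cost for the owner. Budgets can therefore be traded.

Most marketplace designs let the requester dictate the terms. Sun et al. [19] observed that hospitals, banks and data brokers name their own prices. They proposed a three-stage game with both price-setting and price-taking owners and measured its social efficiency numerically. Their work leads to a basic question: *how much is lost when data owners set prices?*

### 1.2 Motivations and Contributions

There are three reasons to expect a large loss. First, data are often complements, since one owner's data can cancel the bias in another's. Second, owners do not know each other's privacy costs, so they price against uncertain demand. Third, price games often have several equilibria, or only mixed ones. Complementarity alone can be fatal: Section 6.2 gives a market with two owners and an equilibrium of arbitrarily low efficiency.

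We show that one parameter controls all three problems. It is the largest signal-to-noise ratio λ of a single release, which differential privacy bounds.

- ***Near-Efficiency of Every Equilibrium.*** Suppose that the requester aggregates linearly with optimal weights, costs are independent and convex, and capped linear prices are available. If all owners set prices, the first-best loss is at least $1-30\lambda^{1/3}$ times the equilibrium loss. If costs also grow at least quadratically, efficiency is at least $1-110\lambda^{1/3}$ (Theorem 2). Owners may randomize and use nonconvex tariffs.
- ***A Matching Lower Bound.*** For arbitrarily small λ, we construct an equilibrium in capped linear prices with efficiency at most $1-\lambda^{1/3}/100$ (Theorem 4).
- ***Price Setting versus Price Taking.*** When some owners are price takers with known quadratic costs, the limiting efficiency guarantee falls from 1 to 3/4. For any mix of owners, no voluntary mechanism reduces the requester's error plus payments by more than a factor $2+O(\lambda^{1/3})$ as λ → 0 (Theorem 2).
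- ***A Guarantee for Learning Owners.*** A constant-factor bound on the loss holds for every fixed λ under no-regret play, whether or not prices converge (Theorem 3).

The proof does not solve for an equilibrium. It shows that when tariffs are drawn independently, the marginal value of the budgets actually traded is nearly deterministic. An owner can then simulate the market once and move from the simulated trade to her efficient quantity at nearly the right price.

### 1.3 Literature Review

#### 1.3.1 Data Marketplaces

Ghosh and Roth [9] and Fallah et al. [6] design mechanisms for buying privacy, with the buyer committing to the rules. Recent work lets sellers set prices. Chaudhury et al. [4] study nonexistence of pure equilibria, and approximate equilibria, for budgeted buyers with linear values. Kulkarni et al. [14] compute the best equilibrium for Leontief values, where no-trade equilibria also exist.

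Our work bounds the loss of *all* equilibria, with private costs and arbitrary data correlations. We keep the three stages of [19] and change the model in three ways. The requester optimizes the aggregation weights, whereas equal weights make every owner indispensable. There is no minimum purchase or hard quality constraint. Finally, owners are not confined to quadratic tariffs.

#### 1.3.2 Efficiency of Price Competition

The principle that sellers who cannot move their own prices act efficiently, provided complementarities are smooth or absent, is due to Hart [10] and to Makowski and Ostroy [15]. These results concern deterministic outcomes. Limit theorems for random prices were proved for a homogeneous good by Allen and Hellwig [1], and for pay-as-bid auctions of identical units by Swinkels [20] and Hartline et al. [11]. Feldman et al. [8] and Cole and Tao [5] obtain near-efficiency for market-clearing mechanisms in large markets. With complements, pay-as-bid equilibria can be very inefficient [12].

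Here every owner sells a different good, no good needs to be replicated, and complementarity is unrestricted. We know of no earlier vanishing bound for mixed or Bayesian price equilibria in such a setting.

Our proof adapts several known ideas. Resampling one owner resembles the replace-one argument of algorithmic stability [2]. Deviating according to a simulated equilibrium draw appears in [7], and Lemma 7 is a smoothness-type bound [21]. McSherry and Talwar [16] used privacy of *bids* to weaken incentives to manipulate. In our market, bids receive no privacy protection and only the data are noisy.

## 2 Preliminaries

### 2.1 Differential Privacy

We measure privacy by zero-concentrated differential privacy (zCDP) and use two facts from [3]. If $g\in\mathbb R^d$ has $\ell_2$-sensitivity $D$, then releasing $g+\mathcal N(0,\frac{D^2}{2x}I_d)$ is $x$-zCDP. The budgets of several releases add.

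### 2.2 Differentially Private Federated Learning

The requester wants to estimate a random vector $\theta\in\mathbb R^d$, and owner $i$ holds a random statistic $g_i\in\mathbb R^d$ of sensitivity $D_i$. Their joint distribution is arbitrary, with finite second moments. Given budget $x_i$, owner $i$ sends a Gaussian release $\tilde g_i$ with independent noise. The error of the best weighted aggregate is

$$R(x)=\min_{w}\ \mathbb E\Big\|\theta-\sum_i w_i\tilde g_i\Big\|^2,$$

where $w_i=0$ if $x_i=0$.

In a round of DPFL, θ is the gradient of the training objective. If that objective is ℓ-smooth, a gradient step of size $1/\ell$ using the aggregate decreases it by at least $(\mathbb E\|\theta\|^2-R(x))/(2\ell)$ in expectation.

Put $Y_i=g_i\sqrt{2/d}/D_i$. After rescaling the weights,

$$R(x)=\min_w\Big\{F(w)+\sum_i \frac{w_i^2}{x_i}\Big\},\qquad F(w)=\mathbb E\Big\|\theta-\sum_i w_iY_i\Big\|^2. \tag{1}$$

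Let $\bar x_i$ be the largest budget that owner $i$ may spend. Define

$$a_i=\mathbb E\|Y_i\|^2,\qquad \lambda=\max_i a_i\bar x_i,\qquad \kappa=1+\lambda .$$

Suppose $\bar x_i\le\rho$ and $g_i$ is clipped to norm $B$. Protecting an owner's entire dataset requires $D_i=2B$, so $\lambda\le\rho/(2d)$. Protecting one record in an average of $b$ clipped gradients gives $\lambda\le b^2\rho/(2d)$. We assume $\lambda>0$ throughout.

## 3 System Model

### 3.1 System Overview

There is one requester and a finite set of owners, divided into price setters $\mathcal W^s$ and price takers $\mathcal W^t$. A purchase is a vector $x\in\mathcal X=\prod_i[0,\bar x_i]$. The function $R$ and the limits $\bar x_i$ are common knowledge.

### 3.2 Data Owner and Model Requester Modeling

#### 3.2.1 Data Owners' Payoff

An owner's payoff is her payment minus her privacy cost.

- ***Price takers*** have known costs $c_i(z)=\alpha_iz^2$ with $\alpha_i>0$, as in [19].
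- ***Price setters*** have private, independently drawn cost functions $c_i:[0,\bar x_i]\to[0,\infty]$. These are convex and lower semicontinuous, with $c_i(0)=0$.

A cost is *at least quadratic* if $c_i(\tau z)\le\tau^2c_i(z)$ for $0<\tau\le1$. The best payoff available at a given unit price $p$ is

$$c_i^*(p)=\max_{0\le y\le\bar x_i}\{py-c_i(y)\}.$$

A *tariff* is a lower semicontinuous function $T_i:[0,\bar x_i]\to[0,\infty]$ with $T_i(0)=0$. The *capped linear offer* $\langle p,y\rangle$ charges $pz$ for $z\le y$ and $\infty$ beyond $y$. Taking $y=0$ means making no offer. Under these offers, splitting a total budget across sessions saves nothing, so they avoid the arbitrage described in [19, Section 7].

Each price setter chooses from an arbitrary family of tariffs that contains all capped linear offers. The family may also include fixed fees, discounts or quadratic tariffs.

#### 3.2.2 Model Requester's Profit

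The requester's value is $v(x)=R(0)-R(x)$, and her profit is value minus payments. Let $P_i(x)=-\partial_iR(x)$ be the marginal value of owner $i$'s budget, with one-sided derivatives at the boundary. Our upper bounds use only the following properties.

**Definition 1.** A function $R\ge0$ on the nonnegative orthant is *λ-regular* if the $P_i$ exist, are nonnegative and bounded, and the following hold.

- **(R1)** $R(y)\ge R(x)-\sum_iP_i(x)(y_i-x_i)$ for all $x,y\ge0$.
- **(R2)** On the positive orthant, $R$ is concave as a function of the noise variances $(1/x_i)_i$.
- **(R3)** $v(z,x_{-i})-v(x)\ge P_i(x)(z/\kappa-\kappa x_i)$ for all $x\in\mathcal X$ and $z\in[0,\bar x_i]$.

Property (R3) limits only an owner's effect on her *own* marginal value. Other owners can change that value by an arbitrary factor.

**Theorem 1.** *The error function (1) is λ-regular. The same holds if $F$ is any nonnegative differentiable convex function with $F(w+he_i)\le F(w)+h\,\partial_iF(w)+a_ih^2$ for all $w,h,i$. Moreover,*

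$$v(z,x_{-i})-v(x)\ \ge\ P_i(x)(z-x_i)\frac{1+a_ix_i}{1+a_iz}. \tag{2}$$

*Proof.* Let $w$ be the minimizer at $x$, and put $r_i=-\partial_iF(w)/2$. Then $w_i=x_ir_i$. Since $F(w)-2hr_i+a_ih^2\ge0$ for all $h$, we have $r_i^2\le a_iF(w)\le a_iF(0)$.

Let $w'$ be the minimizer at $y$. Convexity gives $F(w')\ge F(w)-2\sum_ir_i(w_i'-w_i)$. Also $w_i'^2/y_i-2r_iw_i'\ge-y_ir_i^2$. Adding these yields

$$R(y)\ge R(x)-\sum_ir_i^2(y_i-x_i).$$

Next, change $x_i$ to $z$. Put $h=(z-x_i)/(1+a_iz)$ and replace $w_i$ by $(x_i+h)r_i$. Because $x_i+h=z(1-a_ih)$, the objective in (1) increases by at most

$$r_i^2\big[-2h+a_ih^2+(x_i+h)(1-a_ih)-x_i\big]=-r_i^2h(1+a_ix_i).$$

Letting $z\to x_i$ in these two bounds shows that $P_i=r_i^2$. This proves (R1) and (2). Within the budget limits, the fraction in (2) lies in $[1/\kappa,\kappa]$, which gives (R3). Finally, (1) is a minimum of affine functions of $(1/x_i)_i$, which gives (R2). □

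From now through Section 5, $R$ is any λ-regular function. It is continuous, by (R1) and the boundedness of the $P_i$.

**Lemma 1.** *For $K\ge1$ we have $R(x/K)\le KR(x)$. Also $\sum_ix_iP_i(x)\le\min\{R(x),v(x)\}$.*

*Proof.* By (R2) and continuity, $K\mapsto R(x/K)$ is concave and nonnegative on $(0,\infty)$. This gives the first claim. Combining it with (R1) at $y=x/K$ gives $\sum_ix_iP_i(x)\le KR(x)$ for every $K>1$. Let $K\downarrow1$. The remaining bound is (R1) at $y=0$. □

### 3.3 The Price Competition Game

- **Stage I.** Price setters learn their own costs and simultaneously post tariffs.
- **Stage II.** The requester chooses how much to buy from them and posts a unit price to each price taker.
- **Stage III.** Price takers choose their budgets.

Stages II and III are played optimally after every profile of tariffs. The requester may break ties in any way, including at random. All rules are assumed measurable.

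**Definition 2.** A *coarse equilibrium with regret* $\xi=\sum_i\xi_i$ is a joint distribution of costs and tariffs with two properties. Each $c_i$ is independent of $T_{-i}$. Each price setter $i$ gains at most $\xi_i\ge0$ in expectation by switching to a rule that depends only on $c_i$ and fresh randomness. An *equilibrium* is the case in which $\xi=0$ and the pairs $(c_i,T_i)$ are independent, that is, a mixed Bayes–Nash equilibrium.

Let $C(x)=\sum_ic_i(x_i)$, and let $C^s$ and $C^t$ be the sums over setters and takers. For the random purchase $x$, the *social loss* and *social welfare* are

$$L=\mathbb E[R(x)+C(x)],\qquad \Psi=\mathbb E[v(x)-C(x)].$$

Let $y^*$ minimize $R+C$ over $\mathcal X$ for each cost profile, and let $L^*$ and $\Psi^*$ be the resulting first-best values. As in [19], *efficiency* is $\Psi/\Psi^*$.

Write $t_i$ for the payment to owner $i$ and $P_i$ for the random variable $P_i(x)$. We use the notation

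$$X_i=\mathbb Ex_i,\qquad m_i=\mathbb E\sqrt{P_i},\qquad s_i^2=\operatorname{Var}\sqrt{P_i},$$

$$M_i=\mathbb E[x_iP_i],\qquad M=\sum_iM_i,\qquad \Pi_i=\mathbb E[t_i-c_i(x_i)].$$

The numbers $m_i^2$ will act as approximate competitive prices.

## 4 Three-Stage Game Analysis

### 4.1 Stage III (Price-taking Data Owners)

At unit price $p$, a price taker supplies $\min\{p/(2\alpha_i),\bar x_i\}$. Obtaining budget $z$ from her therefore costs $2\alpha_iz^2$. We treat this as her fixed tariff $T_i$. The requester then selects a maximizer of

$$S(T)=\max_{x\in\mathcal X}\Big\{v(x)-\sum_iT_i(x_i)\Big\}.$$

**Lemma 2.** *Every price taker satisfies $c_i^*(m_i^2)\le M_i$ and $\mathbb Ec_i(x_i)\le M_i/4$.*

*Proof.* If $x_i<\bar x_i$, optimality gives $P_i\le4\alpha_ix_i$, so $c_i^*(P_i)\le P_i^2/(4\alpha_i)\le P_ix_i$. If $x_i=\bar x_i$, then $c_i^*(P_i)\le P_ix_i$ directly. The function $c_i^*$ is convex and nondecreasing, and $m_i^2\le\mathbb EP_i$. Jensen's inequality now gives the first claim. If $x_i>0$, optimality gives $P_i\ge4\alpha_ix_i$, which proves the second. □

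### 4.2 Stage II (Model Requester)

**Lemma 3.** *For any random purchase $x\in\mathcal X$ and every fixed $y\ge0$,*

$$\mathbb ER(x)+M\ \le\ R(y)+\sum_iy_im_i^2. \tag{3}$$

*Proof.* By continuity we may assume $y>0$. For $\eta>0$, define the random vector $z$ by

$$z_i=\frac{y_i(m_i+\eta)}{\sqrt{P_i}+\eta}.$$

By (R1), $R(x)+\sum_iP_ix_i\le R(z)+\sum_iP_iz_i$. Since $\mathbb E[1/z_i]=1/y_i$, property (R2) gives $\mathbb ER(z)\le R(y)$. Also $\mathbb E[P_iz_i]\le y_i(m_i+\eta)m_i$. Take expectations and let $\eta\to0$. □

Define

$$U_i(z)=\max_{x_{-i}}\Big\{v(z,x_{-i})-\sum_{j\ne i}T_j(x_j)\Big\},\qquad V_i(z)=U_i(z)-U_i(0).$$

Thus $V_i(z)$ is the requester's willingness to pay for budget $z$ from owner $i$. It depends only on $T_{-i}$. Whatever owner $i$ posts, $S(T)\ge U_i(0)$.

**Lemma 4.** *For every owner $i$ and every $y\in[0,\bar x_i]$,*

$$U_i(y)\ \ge\ S(T)+t_i+P_i(y/\kappa-\kappa x_i). \tag{4}$$

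*In particular, $t_i\le\kappa P_ix_i$ and $V_i(y)\ge P_i(y/\kappa-\kappa x_i)$.*

*Proof.* Keep $x_{-i}$ fixed and apply (R3) to obtain (4). Both consequences follow from $S(T)\ge U_i(0)$, the first by taking $y=0$ and the second because $t_i\ge0$. □

The next lemma is the only place where independence of the tariffs is used. It does not require the owners to act optimally.

**Lemma 5.** *Suppose the tariffs are independent. Let $(T',x',t')$ be an independent copy of $(T,x,t)$. There are random variables $Z_i\ge0$, determined by the two copies, such that*

$$V_i(y)\ \ge\ t_i'+P_i\,\frac{y-x_i'}{\kappa}-Z_i\qquad\text{for all }y\in[0,\bar x_i]. \tag{5}$$

*The nonnegative numbers $\Delta_i=\kappa\,\mathbb EZ_i+X_is_i^2$ satisfy*

$$\kappa^2M_i=X_im_i^2+\Delta_i,\qquad \sum_i\Delta_i\le(\kappa^2-1)M. \tag{6}$$

*Proof.* Define

$$Z_i=S(T_i',T_{-i})-S(T)+t_i'-t_i-P_i(x_i'/\kappa-\kappa x_i).$$

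Facing $(T_i',T_{-i})$, the requester can buy $x_i'$ for $t_i'$. Hence $S(T_i',T_{-i})\ge U_i(x_i')-t_i'$, and (4) gives $Z_i\ge0$. Substituting the definition of $Z_i$ into (4) gives

$$U_i(y)\ge S(T_i',T_{-i})+t_i'+P_i(y-x_i')/\kappa-Z_i.$$

Since $S(T_i',T_{-i})\ge U_i(0)$, this proves (5).

By independence, $(T_i',T_{-i})$ has the same law as $T$. Moreover, $x_i'$ is independent of $P_i$. Therefore

$$\mathbb EZ_i=\kappa M_i-X_i(m_i^2+s_i^2)/\kappa,$$

which is the identity in (6). Finally, apply (3) with $y=x'$ and average over $x'$. The terms involving $R$ cancel, leaving $M\le\sum_iX_im_i^2$. Summing the identity over $i$ completes the proof. □

Thus $\sum_iX_is_i^2\le(2\lambda+\lambda^2)M$. When λ is small, the marginal values of the traded budgets fluctuate little on average.

### 4.3 Stage I (Price-setting Data Owners)

Fix a price setter and drop her index from $c,V,P,Z,X,m,s,\Pi,\Delta$. A deviation's payoff depends on her cost, her fresh randomness and $T_{-i}$. Her cost is independent of $T_{-i}$. When evaluating a deviation, we may therefore take $c$ to be a fresh draw, independent of both $(T,x,t)$ and $(T',x',t')$. We do so below.

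**Lemma 6.** *Let $c(y)<\infty$ and $g\ge0$. There is a capped linear offer whose payoff is always nonnegative and equals $g$ whenever $V(y)>\kappa(c(y)+g)$.*

We call this offer *asking margin $g$ on $y$*.

*Proof.* If $y=0$, make no offer. The stated condition then never holds.

Otherwise post $\langle p,y\rangle$ with $py=c(y)+g$. By convexity of $c$, every sale gives a nonnegative payoff. Suppose the requester chooses $\hat x$ with $\hat x_i=z<y$. Then $P_i(\hat x)\le p$. By (R3), her profit is at most

$$U_i(0)+\kappa pz-pz\le U_i(0)+(\kappa-1)py.$$

Buying $y$ would give her $U_i(0)+V(y)-py$. This is strictly larger when $V(y)>\kappa py$, so in that case she buys $y$. □

The first deviation works however much the marginal value fluctuates.

**Lemma 7.** *Consider a coarse equilibrium with $m>0$, and let $0<\epsilon<1$. Put $q_0=(1-\epsilon)m$ and*

$$A=\sup_{q\ge q_0}\ (q/q_0)^2\Pr[\sqrt P\ge q].$$

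*Then*

$$A\cdot\mathbb Ec^*(q_0^2/\kappa^2)\le4\kappa M_i+2\xi_i,\qquad A\ge\max\Big\{\frac{\epsilon}{1-\epsilon},\ \frac{\epsilon^2m^2}{\epsilon^2m^2+s^2}\Big\}.$$

*Proof.* Let $\gamma=c^*(q_0^2/\kappa^2)$, attained at $y$. Fix $q\ge q_0$ and put $k=(q/q_0)^2\ge1$. Then $q^2y/\kappa^2\ge c(y)+k\gamma$. On the event $\sqrt P\ge q$, Lemma 4 gives

$$V(y)\ge\kappa\big(c(y)+k\gamma-Px_i\big).$$

Ask margin $k\gamma/2$ on $y$. This margin is earned whenever $\sqrt P\ge q$ and $Px_i<k\gamma/2$. The payoff is therefore at least

$$\tfrac12k\gamma\,\mathbf 1[\sqrt P\ge q]-Px_i .$$

Its expectation is at most $\Pi+\xi_i\le\kappa M_i+\xi_i$. Since γ is independent of $P$ and $1+\kappa\le2\kappa$, the first claim follows.

For the second claim,

$$\epsilon m\le\mathbb E(\sqrt P-q_0)_+\le\int_{q_0}^\infty A\,\frac{q_0^2}{q^2}\,dq=Aq_0.$$

Also $A\ge\Pr[\sqrt P\ge q_0]$, and Cantelli's inequality bounds this below by $\epsilon^2m^2/(\epsilon^2m^2+s^2)$. □

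The next lemma is the central estimate. It says that the surplus an owner generates in equilibrium, $M_i-\mathbb Ec_i(x_i)$, is almost what she would generate as a competitive supplier.

**Lemma 8.** *Let $\sqrt\lambda\le\epsilon\le1/4$ and $\mu=(1-\epsilon)^2/\kappa^2$. In every equilibrium, every price setter satisfies*

$$\mathbb Ec_i^*(\mu m_i^2)+\mathbb Ec_i(x_i)\ \le\ (1+5\epsilon)M_i+\frac{21\Delta_i}{\epsilon^2}. \tag{7}$$

*Proof.* Write $G=\mathbb Ec^*(\mu m^2)$, $\bar c=\mathbb Ec_i(x_i)$ and $\bar t=\mathbb Et_i$. The owner can make no offer, so $\Pi=\bar t-\bar c\ge0$. By Lemma 4, each of $\Pi$, $\bar c$ and $\bar t$ is at most $\kappa M_i$. If $m=0$, then $G=\bar c=0$ and we are done. Assume $m>0$.

*Case 1: $s>\epsilon m/2$.* Lemma 7 gives $A\ge\epsilon$ and $A\ge\epsilon^2m^2/(5s^2)$. Using (6),

$$G\le\frac{4(Xm^2+\Delta)}{A}\le\frac{20Xs^2}{\epsilon^2}+\frac{4\Delta}{\epsilon}\le\frac{21\Delta}{\epsilon^2}.$$

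Adding $\bar c\le\kappa M_i$ proves (7).

*Case 2: $s\le\epsilon m/2$.* Let $\mathcal E$ be the event $|\sqrt P-m|\le\epsilon m$, and put $\beta=1-\Pr[\mathcal E]$. Chebyshev's inequality gives $\beta\le s^2/(\epsilon m)^2\le1/4$.

The owner deviates as follows. She chooses $y$ attaining $c^*(\mu m^2)$ and simulates an independent play of the whole market to obtain $(x_i',t_i')$. She computes

$$h=\Big(c^*(\mu m^2)+\frac{t_i'}{\kappa}-\frac{(1+\epsilon)^2m^2x_i'}{\kappa^2}\Big)_+$$

and asks margin $(1-\epsilon)h$ on $y$.

On $\mathcal E\cap\{h>0\}$, inequality (5) gives

$$V(y)\ge t_i'+\frac{(1-\epsilon)^2m^2y-(1+\epsilon)^2m^2x_i'}{\kappa}-Z=\kappa\big(c(y)+h\big)-Z.$$

By Lemma 6, she earns her margin whenever $\mathcal E$ holds and $Z<\epsilon h$. Her payoff is therefore at least $(1-\epsilon)(h\mathbf 1_{\mathcal E}-Z/\epsilon)$. The variable $h$ is independent of $\mathcal E$, and $\mathbb EZ\le\Delta$. The equilibrium condition gives

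$$\Pi\ge(1-\epsilon)\big((1-\beta)\mathbb Eh-\Delta/\epsilon\big).$$

Since $\epsilon,\beta\le1/4$, it follows that

$$\mathbb Eh\le\Pi+2(\epsilon+\beta)\Pi+\frac{4\Delta}{3\epsilon}. \tag{8}$$

On the other hand, $Xm^2\le\kappa^2M_i$ by (6), so

$$\mathbb Eh\ge G+\bar t/\kappa-(1+\epsilon)^2M_i. \tag{9}$$

We have $\Pi-\bar t/\kappa\le\lambda M_i-\bar c$. We also have $\Pi\le\kappa M_i\le Xm^2+\Delta$, which gives $\beta\Pi\le\Delta/\epsilon^2+\Delta/4$. Combining these with (8) and (9),

$$G+\bar c\le\big((1+\epsilon)^2+\lambda+2\epsilon\kappa\big)M_i+\Big(\frac2{\epsilon^2}+\frac12+\frac4{3\epsilon}\Big)\Delta .$$

As $\lambda\le\epsilon^2\le1/16$, the right side is at most $(1+5\epsilon)M_i+3\Delta/\epsilon^2$. □

## 5 Equilibrium Analysis

### 5.1 Existence of Equilibria

Simon and Zame [18] prove the following. Suppose the strategy sets are compact metric spaces, and the payoff correspondence is bounded and upper hemicontinuous with nonempty compact convex values. Then some measurable selection of payoffs admits a mixed Nash equilibrium.

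**Proposition 1.** *Suppose costs are known, finite and continuous, and the tariff family consists of the capped linear offers. Then an equilibrium exists for some randomized tie-breaking rule.*

*Proof.* A price above $\sup_xP_i(x)$ sells nothing, so we may restrict $(p,y)$ to a compact rectangle. By Berge's theorem, the set of optimal purchases is nonempty, compact and upper hemicontinuous in the offers. Lotteries over this set give a payoff correspondence with the required properties. □

With private costs, general existence results let ties depend on the owners' reports [13]. Our bounds hold for every selection among the requester's optimal purchases. Section 6.1 gives explicit equilibria with private costs.

### 5.2 Efficiency of Every Equilibrium

**Theorem 2.** *Let $R$ be λ-regular and put $\delta=\lambda^{1/3}$. Every equilibrium of the game in Section 3 satisfies the following.*

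**(a) Social loss.** *If all owners set prices, then $(1-30\delta)L\le L^*$. For any mix of owners, $(1-30\delta)L\le\frac54L^*$.*

**(b) The requester's loss.** *For any mix of owners,*

$$(1-30\delta)\,\mathbb E\Big[R(x)+\sum_it_i\Big]\le(2+\lambda)L^*.$$

**(c) Welfare.** *Suppose all costs are at least quadratic. If all owners set prices, then $\Psi\ge(1-110\delta)\Psi^*$. For any mix of owners, $\Psi\ge(\frac34-110\delta)\Psi^*$.*

*Proof.* Every party can decline to trade, so

$$\mathbb EC(x)\le\mathbb E\sum_it_i\le\mathbb Ev(x). \tag{10}$$

In particular $\Psi\ge0$, and all claims are trivial if $\delta\ge1/30$. Assume $\delta<1/30$, and take $\epsilon=2\delta$ in Lemma 8. Then $1-\mu\le4\delta+2\lambda\le4.1\delta$.

For each cost profile, apply (3) at $y^*$ and multiply by μ. Use $\mu m_i^2y_i^*\le c_i(y_i^*)+c_i^*(\mu m_i^2)$ and average over costs. This gives

$$\mu\,\mathbb ER(x)+\mu M\le\mathbb E[\mu R(y^*)+C(y^*)]+\sum_i\mathbb Ec_i^*(\mu m_i^2).$$

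By Lemma 2, Lemma 8 and (6), the last sum is at most

$$M-\mathbb EC^s(x)+10\delta M+\frac{21(2+\lambda)\lambda}{4\delta^2}M .$$

The final coefficient is below $10.6\delta$. Hence

$$\mathbb E[\mu R(x)+C^s(x)]\ \le\ \mathbb E[\mu R(y^*)+C(y^*)]+25\delta M. \tag{11}$$

*Parts (a) and (b).* Lemma 1 gives $M\le\mathbb ER(x)$, so (11) implies

$$(1-30\delta)\,\mathbb E[R(x)+C^s(x)]\le L^*.$$

This is the first claim of (a). The second follows from $\mathbb EC^t(x)\le M/4\le\mathbb ER(x)/4$. Part (b) follows from $\mathbb E\sum_it_i\le\kappa M\le\kappa\,\mathbb ER(x)$.

*Part (c).* By (R1), $v$ is concave, and $v(0)=0$. For $0<\tau<1$ and any $y\in\mathcal X$ of finite cost,

$$v(\tau y)-C(\tau y)\ge\tau v(y)-\tau^2C(y).$$

Take $y=y^*$ and let $\tau\uparrow1$. Optimality of $y^*$ gives $v(y^*)\ge2C(y^*)$, so $\mathbb Ev(y^*)\le2\Psi^*$. Next take $y=x$ and $\tau=1/2$. With (10), this gives $\Psi^*\ge\mathbb Ev(x)/4$, so $M\le4\Psi^*$ by Lemma 1.

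Rewriting (11) in terms of $v$ now yields

$$\Psi+\mathbb EC^t(x)\ge\Psi^*-(1-\mu)\mathbb Ev(y^*)-25\delta M\ge(1-110\delta)\Psi^*. \tag{12}$$

This proves the claim without price takers. In general, put $M^t=\sum_{i\in\mathcal W^t}M_i$. By Lemmas 1, 2 and 4,

$$\Psi\ge M-\kappa(M-M^t)-\tfrac14M^t\ge\tfrac34M^t-\lambda M\ge3\,\mathbb EC^t(x)-4\lambda\Psi^*.$$

Substituting into (12) gives $\Psi\ge\big(\frac34(1-110\delta)-\lambda\big)\Psi^*\ge(\frac34-110\delta)\Psi^*$. □

**Remark 1.** In any mechanism with voluntary participation, expected payments cover expected costs. The requester's expected error plus payments is then at least $L^*$. Part (b) therefore compares price competition with every such mechanism, even one that knows all costs.

### 5.3 Price Updates without Convergence

Suppose owners with fixed costs play repeatedly. The empirical distribution of play is a coarse equilibrium, with $\xi_i$ the positive part of owner $i$'s average external regret. The next bound holds at every privacy level.

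**Theorem 3.** *Let $R$ be λ-regular. Every coarse equilibrium with regret ξ satisfies*

$$\mathbb E\Big[R(x)+\sum_it_i\Big]\le32\kappa^4L^*+\xi,\qquad L\le32\kappa^4L^*+2\xi .$$

*Proof.* Apply Lemma 7 with $\epsilon=1/2$, so that $A\ge1$. This gives

$$\mathbb Ec_i^*\big(m_i^2/(4\kappa^2)\big)\le4\kappa M_i+2\xi_i .$$

The same bound is trivial if $m_i=0$, and it holds for price takers, with $\xi_i=0$, by Lemma 2. Hence

$$\mathbb E\sum_iy_i^*m_i^2\le4\kappa^2\big(\mathbb EC(y^*)+4\kappa M+2\xi\big).$$

Apply (3) at $y^*/K$ with $K=16\kappa^3$, and use Lemma 1:

$$\mathbb ER(x)+M\le K\,\mathbb ER(y^*)+\frac{\mathbb EC(y^*)}{4\kappa}+M+\frac{\xi}{2\kappa}.$$

Thus $\mathbb ER(x)\le16\kappa^3L^*+\xi/(2\kappa)$. By Lemmas 1 and 4, error plus payments is at most $2\kappa R(x)$. This proves the first claim. The second follows because $\Pi_i\ge-\xi_i$. □

## 6 Worst-Case Instances

We specify instances of (1) by vectors θ and $Y_i$ in Euclidean space. Identifying the coordinate vectors with independent random signs turns them into bounded data with $d=1$. Changing the unit of budget affects neither the game nor λ.

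By the proof of Theorem 1, the optimal residual $u=\theta-\sum_iw_iY_i$ is determined by the first identity below, and the other two follow:

$$\theta=u+\sum_ix_i(u\cdot Y_i)Y_i,\qquad P_i=(u\cdot Y_i)^2,\qquad v=\theta\cdot(\theta-u). \tag{13}$$

Throughout this section, the tariff family consists of the capped linear offers. Offers $\langle p_j,x_j\rangle$ *sell out* if $P_j(x)\ge p_j$ whenever $x_j>0$. By (R1), buying $x$ is then optimal, and we let the requester do so.

**Lemma 9.** *Suppose the offers sell out, $0<x_i\le1$ and $a_i\le1$. If owner $i$ switches to a price $p'>P_i(x)$, with any cap, and sells $z>0$, then*

$$z<x_i\qquad\text{and}\qquad p'\le P_i(x)\big(1+3a_i(x_i-z)\big).$$

*Proof.* Let $\hat x$ be the new purchase. Since $z>0$, we have $p'\le P_i(\hat x)$. Put $f(\zeta)=v(\zeta,x_{-i})-\sum_{j\ne i}p_jx_j$, and define $\hat f$ in the same way from $\hat x_{-i}$. Since $\hat x_j\le x_j$ for $j\ne i$, property (R1) and the sell-out condition give

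$$\hat f(\zeta)\le f(x_i)+P_i(x)(\zeta-x_i)\qquad\text{for all }\zeta\ge0.$$

If $z\ge x_i$, then $\hat f(z)-p'z\le f(x_i)-p'x_i<f(\zeta)-p'\zeta$ for ζ slightly below $x_i$. This contradicts optimality, so $z<x_i$.

We have $\hat f(x_i)\le f(x_i)$ and $\hat f(z)\ge f(z)$. Hence $\hat f(x_i)-\hat f(z)\le f(x_i)-f(z)$. Bounding the left side by (2) at $\hat x$, and the right side by (2) at $x$, gives

$$p'\le P_i(x)\Big(\frac{1+a_ix_i}{1+a_iz}\Big)^2\le P_i(x)\big(1+3a_i(x_i-z)\big).\qquad\square$$

### 6.1 The Cube Root Is Tight

**Theorem 4.** *For arbitrarily small λ, there is an instance of (1) with only price setters and with costs that are at least quadratic, in which some equilibrium has efficiency at most $1-\lambda^{1/3}/100$.*

The instance has two complementary groups and one owner who is rarely willing to sell. The risk of her entry makes one group price low and withhold budget.

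*Proof.* Let $1/\phi\ge12$ be an integer, and put $a=\phi^3$. Groups $+$ and $-$ each contain $1/a$ owners, and there is one further owner 0. Set

$$Y_\pm=\sqrt a\,(\pm1,\phi,0),\qquad Y_0=\sqrt a\,(1,0,1),\qquad \theta=\big(0,\ \phi^{-1}+2\phi,\ 3\phi^{-2}+4\phi\big).$$

Group members have budget limit 2 and cost $p_\pm(z-1)_+$, where $p_+=a(1-\phi)^2$ and $p_-=a$. Owner 0 has limit 1. With probability $6\phi$ she is *active* and has zero cost. Otherwise every positive budget has infinite cost for her. All these costs are at least quadratic, and $\lambda=2\phi^3(1+\phi^2)$.

Group members post $\langle p_\pm,1\rangle$. Owner 0 posts $\langle9/\phi,1\rangle$ when active and makes no offer otherwise. Substitution in (13) verifies the following table, so the offers sell out in both states.

| State | $u$ | $P_+$ | $P_-$ | $v$ |
|---|---|---|---|---|
| Inactive | $(0,\ \phi^{-1},\ 3\phi^{-2}+4\phi)$ | $a$ | $a$ | $2+4\phi^2$ |
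| Active, with $P_0=9/\phi$ | $(-\phi,\ \phi^{-1},\ 3\phi^{-2}+\phi)$ | $a(1-\phi)^2$ | $a(1+\phi)^2$ | $2+16\phi^2+9/\phi$ |

*Equilibrium.* Every owner has $a_i\le2a$. Consider a group member with price $p$, whose payoff is $p$. In one state, which we call her low state, her marginal value is $p$. This state has probability at least $6\phi$. In the other state her marginal value is at most $p/(1-\phi)^2$.

Selling $z\le2$ at price $p(1+\eta)$ gives her $p(\min\{z,1\}+\eta z)$. There are three cases.

- If $\eta\le0$, this is at most $p$.
- If $0<\eta\le6a$, Lemma 9 gives $z\le1-\eta/(6a)$ in the low state. Her expected payoff is at most $p(1+2\eta-\eta/\phi^2)<p$.
- If $\eta>6a$, she sells nothing in the low state. She sells in the other state only if $1+\eta\le(1+6a)/(1-\phi)^2\le1+3\phi$. Her expected payoff is at most $p(1-6\phi)(1+6\phi)<p$.

When active, owner 0 already sells her whole limit, so a lower price does not help. By Lemma 9, multiplying her price by $1+\eta>1$ multiplies her revenue by at most $(1+\eta)(1-\eta/(6a))_+\le1$. When inactive, she cannot gain from selling. The profile is therefore an equilibrium.

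*Welfare.* No privacy cost is incurred, so $\Psi=56+4\phi^2+72\phi^3\le57$. In the inactive state, raise every group member's budget to 2. By (13), the value becomes $4(1+2\phi^2)^2/(1+4\phi^2)\ge4$, at total cost $1+(1-\phi)^2$. Welfare rises by at least $2\phi-5\phi^2\ge3\phi/2$. This state has probability at least 1/2, so

$$\frac{\Psi}{\Psi^*}\le\frac{57}{57+3\phi/4}\le1-\frac{\phi}{77}.$$

Since $\lambda^{1/3}\le1.27\phi$, the theorem follows. □

### 6.2 The Roles of Privacy, Independence and Price Setting

**Proposition 2.** *There are instances of (1), with costs that are at least quadratic, that have the following properties.*

**(a)** *For every $\lambda\ge2$, two price setters have a pure equilibrium of efficiency at most $6/(\lambda-1)$.*

**(b)** *For arbitrarily small λ, a market of price setters has a coarse equilibrium with zero regret and efficiency $11/12$.*

**(c)** *With a single price taker, efficiency tends to $3/4$ as $\lambda\to0$.*

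*Proof.* (a) Let both limits be $\Lambda=\lambda-1$, let costs be zero, and take

$$Y_1=(1,0),\qquad Y_2=(1,-\Lambda^{-1/2}),\qquad \theta=(1,\sqrt\Lambda/2).$$

Owner 1 posts $\langle1/4,1\rangle$, and owner 2 makes no offer. At $x=(1,0)$, equation (13) gives $P_1=1/4$ and $P_2=0$. By (R1), the requester pays nothing to owner 2, whatever owner 2 posts. Selling $z$ earns owner 1 at most $z/(1+z)^2\le1/4$. So this is an equilibrium, with welfare $1/2$. At full budgets, the weights $(w,-w)$ give value $w-3w^2/\Lambda$. Hence $\Psi^*\ge\Lambda/12$.

(b) Let $1/a\ge100$ be an integer. Take $2/a$ owners with zero costs, limit 1, $Y_i=\sqrt a$ and $\theta=1$, so that $\lambda=a$. With probability $2/3$ all post $\langle a/9,1\rangle$. Otherwise all post $\langle a/4,1/2\rangle$. Both profiles sell out, and each owner earns $25a/216$ in expectation.

A deviation to a price at most $1.03a/9$ earns less than this. By Lemma 9, a higher price sells only in the second profile and earns at most $1.03a/12$. Welfare is $\frac23\cdot\frac23+\frac13\cdot\frac12=\frac{11}{18}$, whereas $\Psi^*=\frac23$.

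(c) Take $\theta=1$, $Y_1=\sqrt a$, limit 1 and cost $az^2/2$. As $a\to0$, the ratio $v(z)/a$ tends uniformly to $z$. The requester pays $az^2$, so her purchase tends to $1/2$. Then $\Psi/a\to3/8$, while $\Psi^*/a\to1/2$. □

Part (b) is an instance of the known fact that no-regret play can sustain high prices in Bertrand markets [17].

## 7 Discussions

- ***Constants.*** We have not optimized them. Theorem 2(a) is informative only for $\lambda<30^{-3}$, and the first bound in Theorem 2(c) only for $\lambda<110^{-3}$. Such values arise under owner-level privacy for large models. Record-level privacy with large batches can give much larger λ, where only Theorem 3 is informative.
- ***Scope of the market.*** The requester's objective is known, and budgets are bought for one aggregation. The results apply to each round of training if that round is a separate market. They do not cover private requester objectives or strategic behavior across rounds.
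- ***Nonlinear learners.*** Some restriction on the learner is necessary. Suppose the target is the product of two owners' independent random signs. A Bayes-optimal learner gains from both releases together and from neither alone, so no trade is an equilibrium at every privacy level. Linear aggregation excludes this failure through (R1).

## 8 Conclusion

Under linear aggregation, the noise that protects a data owner also limits her influence on her own price. With independent convex costs and access to capped linear offers, this makes every equilibrium among price setters nearly loss-minimizing when privacy is strong, however complementary the data are. For costs that grow at least quadratically, the worst-case fraction of welfare lost is of order $\lambda^{1/3}$ as λ → 0. In a market with both kinds of owners, the loss that remains in this limit comes from the requester's power over the price takers.
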